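# How accurate can iterated pseudo labeling stay?

Claude

*Autonomous unpublished manuscript*

## Abstract

Min, Ge and Tai (2022) give an error bound with an $N^{-1/2}$ term for each iteration of a pseudo label algorithm. They regard this order as nearly optimal and take supervised learning on $N$ labels as their benchmark. We determine how far the rate can be improved when each iteration labels $N$ fresh points. Up to logarithmic factors, the answer is $N^{-4/5}$.

On every class of infinite Littlestone dimension, every learner can be forced to error $\tilde\Omega(N^{-4/5})$ within $2N^{3/5}$ iterations. This holds with a perfect initial model, arbitrary output classifiers, and any finite amount of memory between iterations. For thresholds, we construct a learner without memory that keeps error $\tilde O(N^{-4/5})$ for any polynomial number of iterations. Supervised learning and reuse of a single pool both achieve $\tilde O(1/N)$ on the same problem.

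## 1 Introduction

A pseudo label algorithm passes a classifier through a sequence of students. A guarantee for every iteration must control the error created by these transfers, as well as the error of the initial model. We ask how small the created error can be under the best possible training rule.

### 1.1 Pseudo label algorithm with fresh data

We study the following binary version of Algorithm 2 of Min, Ge and Tai, including its random relabeling step.

> **Algorithm 1.** Input: initial model $f_0$, learner $\mathcal A$, pool size $N$, iteration number $I\ge2$, and $0\le m\le N/2$. For $i=1,\dots,I$:
>
> 1. Draw a pool of $N$ independent points from $\mathcal D$.
> 2. Label the pool with $f_{i-1}$.
> 3. Choose $m$ points uniformly and replace their labels by fair bits.
> 4. Train $\mathcal A$ on this labeled pool to obtain $f_i$.

The algorithm printed in their paper reuses one pool. Their analysis estimates the number of wrong pseudo labels as $N$ times the teacher's population error, as is appropriate for a pool independent of the teacher. We treat both versions and find different optimal rates.

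### 1.2 Insight

Consider a threshold on the line, and measure distance by probability mass. Each student displaces the boundary by about $1/N$, and these displacements accumulate.

A model with error $\epsilon$ can afford about $M=\epsilon N$ short, deliberately mislabeled intervals, which we call markers. The mean of their positions moves by only $1/(N\sqrt M)$ per iteration. Over $J$ iterations it drifts by $\sqrt{J/M}/N$.

Ranks in the pool also measure absolute position, with accuracy $N^{-1/2}$. Averaging $J$ such measurements improves this to $1/\sqrt{NJ}$. Setting both errors equal to $\epsilon$ gives
$$J=N^{3/5},\qquad \epsilon=N^{-4/5}.$$
We show that a learner can realize this calculation and that no learner can beat it.

Write
$$R(N,I)=\min\{I^{1/3}/N,\ N^{-4/5}\}.$$
Our contributions are the following.

- **A lower bound for all learners.** On every class of infinite Littlestone dimension, worst-case error $\Omega(R(N,I)/\log^2N)$ is unavoidable (Theorem 5.4). This covers thresholds, halfspaces and ReLU networks.
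- **A matching example.** For thresholds, an efficient learner has error $O(R(N,I)\log^3(NI))$ at all iterations simultaneously (Theorem 6.2).
- **A separation.** Accuracy $\epsilon$ over a long run costs $\tilde\Theta(\epsilon^{-5/4})$ fresh points per iteration, whereas one reused pool of $\tilde O(1/\epsilon)$ points suffices (Proposition 4.2 and Corollary 6.3).

## 2 Related work

### 2.1 Theory of iterated pseudo labeling

Min, Ge and Tai (2022) build on the random-label bound of Garg et al. (2021). Oymak and Gulcu (2020), Wei et al. (2020) and Frei et al. (2021) prove gains from self-training under mixture or expansion assumptions. These results concern particular training rules on structured distributions.

The closest earlier question appears in work on iterated learning. Griffiths and Kalish (2007) show that a chain of Bayesian learners forgets its first teacher. Chazelle and Wang (2017) prevent this by increasing the sample size, for finite and Gaussian families. Shumailov et al. (2024) describe the related collapse of generative models.

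Amin et al. (2026) and Wang and Zhang (2026) study PAC learning from self-generated labels, and the latter obtain the clean PAC rate for exact copies. Their learners retain the full data history, including a clean first sample. We know of no published bound that separates Algorithm 1 polynomially from supervised learning for all learners.

### 2.2 Lower bound methods

Our use of Ramsey's theorem follows Alon et al. (2019) on private learning and Livni and Moran (2020) on PAC-Bayes bounds. Lemma 5.1 also uses the classical argument of Ryll-Nardzewski (1957) that spreadable sequences are conditionally i.i.d. Lemma 3.2 is a Hellinger chain rule of the kind proved by Jayram (2009). Spreading a shift over many small deformations is familiar from Mermin–Wagner arguments in statistical physics.

The new ingredients are a bound on how much a good student can oscillate (Lemma 5.2), a smoothing estimate for two iterations (Lemma 5.3), and the learner of Section 6.

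## 3 Preliminary

### 3.1 Notation

An instance is a distribution $\mathcal D$ and a target $h$ in a binary class $\mathcal H$. The error of $f$ is $\mathcal E_{\mathcal D}(f)=\Pr_{\mathcal D}[f\ne h]$. Thresholds are $h_\theta(x)=\mathbf 1[x>\theta]$.

A *learner* is any randomized measurable map from labeled samples to classifiers. It may depend on $\mathcal H,N,I,m$, and its output need not belong to $\mathcal H$.

A *learner with memory* also reads and rewrites a state $\mu$ in a finite set, starting from a fixed state. This set may be arbitrarily large, but it does not depend on the instance. It can hold, for example, the iteration number and all previous label vectors.

A pool of $N$ points in $[0,1]$ cuts it into $N+1$ *gaps*. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $N$ exceeds a sufficiently large absolute constant $N_0$.

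### 3.2 Two tools

**Theorem 3.1** (Shelah; see Alon et al., 2019). *If $\mathcal H$ has infinite Littlestone dimension, then for every $n$ there are points $x_1,\dots,x_n$ and functions $g_1,\dots,g_n\in\mathcal H$ with $g_i(x_j)=\mathbf 1[j\ge i]$.*

We call these points, ordered by index, a *threshold sequence*.

Write $\operatorname{Hel}^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $\operatorname{Hel}$ is a metric, and total variation is at most $\sqrt2\operatorname{Hel}$. Its square is subadditive on products and cannot increase under a common Markov kernel. If two joint laws share a marginal, their squared distance is the average of the conditional squared distances.

**Lemma 3.2.** *Let two Markov chains have the same initial state, kernels $P_j,Q_j$ for $1\le j\le J$, and path laws $P,Q$. Then*
$$\operatorname{Hel}^2(P,Q)\le10A,\qquad A=\sum_{j=1}^J\mathbb E_P\operatorname{Hel}^2\big(P_j(X_{j-1}),Q_j(X_{j-1})\big).$$

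*Proof.* Work under $P$. Let $Z_j$ be the square root of the likelihood ratio of the first $j$ steps, using the absolutely continuous part of $Q$. Then $Z_j^2$ is a supermartingale, and
$$\mathbb E[Z_j\mid\text{past}]=Z_{j-1}\big(1-\operatorname{Hel}^2(P_j(X_{j-1}),Q_j(X_{j-1}))\big).$$
Let $\tau$ be the first time that $Z_j\ge2$, or $J$ if there is none. We have $\mathbb EZ_\tau\ge1-2A$ and $\mathbb EZ_\tau^2\le1$, so $\mathbb E(Z_\tau-1)^2\le4A$.

Also $Z_J\ge Z_\tau-2(Z_\tau-1)^2$, because the right side is nonpositive when $\tau<J$. Hence $1-\operatorname{Hel}^2(P,Q)=\mathbb EZ_J\ge1-10A$. ∎

### 3.3 General assumption

**Assumption 3.3.** The instance is *regular*: both labels have probability at least $1/4$, and no point has mass above $(NI)^{-3}$. The initial model is $f_0=h$.

Our upper bounds use this assumption, and our lower bound holds despite it.

**Remark 3.4.** An initial error cannot be removed uniformly over a class. If $f_0\in\mathcal H$ is at distance $\gamma$ from $h$, then Algorithm 1 behaves identically for the targets $h$ and $f_0$. Its expected error is at least $\gamma/2$ for one of them. Taking $f_0=h$ isolates the term that depends on $N$.

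## 4 Supervised learning and a reused pool

This section and Section 6 concern thresholds, with $\log I\le N^{1/10}$. Put $L=\lceil C_0\log(NI)\rceil$. Call an event *likely* if it fails with probability at most $(NI)^Ce^{-cL}$, where $c,C$ do not depend on $C_0$. An intersection of polynomially many likely events is likely. We choose the large constant $C_0$ last.

Our learners use only the order of the sample. Their outputs are constant on each interval $(x_{(r)},x_{(r+1)}]$, and "rank $r$" refers to the point $x_{(r)}$.

Generate the samples by applying the quantile function of $\mathcal D$ to uniform variables. With probability at least $1-1/(4N)$, all sampled points are distinct. The run then agrees with the run on the uniform variables, and the errors differ by at most $N(NI)^{-3}$. We may therefore take $\mathcal D$ uniform on $[0,1]$ and $\theta\in[1/4,3/4]$.

By Bernstein's inequality and a union bound over a grid, it is likely that
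$$\text{every interval of length }\ell/N\text{ contains }\ \ell\pm\tfrac1{20}\sqrt{L\max\{\ell,L\}}\ \text{ pool points.}\tag{1}$$

We first show how to read boundaries through the random labels without bias.

**Lemma 4.1.** *Suppose the sorted pseudo labels change after positions $r_1<\dots<r_k$, and every constant run has length at least $10L$. There are random integers $e_j\in[-L,L]$ and an efficient decoder, which sees only the labels after step 3, such that:*

1. *It is likely that the decoder returns $(r_j+e_j)_{j\le k}$.*
2. *The law of $(e_j)$ depends only on $k,N,m,L$, and is invariant under changing the signs of any coordinates.*

*Proof.* Step 3 amounts to selecting positions independently with probability $m/N$ and conditioning on exactly $m$ selections. The conditioning event has probability at least $1/(N+1)$. By Hoeffding's inequality, at least half of $\ell$ given labels are flipped with probability at most $(N+1)e^{-\ell/8}$. So it is likely that every stretch of at least $L$ positions has fewer than half its labels flipped.

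For the observed labels $\tilde y$, let $Q(t)=\sum_{l\le t}(1-2\tilde y_l)$. Call $t\in[3L,N-3L]$ a *peak* if it maximizes $Q$ on $[t-3L,t+3L]$. Define *troughs* by minimization.

On the likely event, $Q$ increases across any $L$ or more positions of a 0-run, and decreases across such a stretch of a 1-run. Every peak is therefore at distance less than $L$ from a change $r_j$ from 0 to 1. The peaks near $r_j$ are exactly the maximizers of $Q$ on $[r_j-L,r_j+L]$. The same holds for troughs and changes from 1 to 0. These clusters have diameter below $2L$ and are at least $8L$ apart. The decoder returns a uniform element of each cluster.

On every outcome, define $r_j+e_j$ as a uniform maximizer, or minimizer, on $[r_j-L,r_j+L]$. Each $e_j$ is the same randomized function of the flips in its own window. Reflecting that window changes the sign of $e_j$. The windows are disjoint and the flip vector is exchangeable, which proves the second claim. ∎

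Now let the learner decode the single change, round its position to the nearest multiple of $4L$, and put a threshold at that rank. By (1), its error is likely to be $O(L/N)$. If the same pool is used again, the decoded position rounds to the same multiple. This gives our benchmark.

**Proposition 4.2.** *For thresholds under Assumption 3.3, suppose one pool is reused in all iterations. With probability at least $1-1/N$, this learner has error $O(\log(NI)/N)$ at every iteration. In particular, supervised learning achieves $O(\log N/N)$.*

**Remark 4.3.** This model disagrees with $h$ on $O(L)$ pool points. For $m$ proportional to $N$, its error is $O(L/N)$ on the clean labels and at least $1/2-O(\sqrt{L/N})$ on the random ones. Thresholds thus satisfy the noise tolerance assumption of Min, Ge and Tai with high probability.

## 5 Limits of effectiveness

We return to fresh pools. Fix a class of infinite Littlestone dimension and any learner with memory.

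### 5.1 Reduction to ranks

Let $\nu$ be a Markov kernel that takes a label vector in $\{0,1\}^N$ and a memory state, and returns a vector in $[0,1]^{N+1}$ and a new state. The *rank chain* starts from $p_0=h_\theta$ on $[0,1]$ and repeats these steps:

1. Draw a uniform pool and label its points independently, giving $x$ the label 1 with probability $p_{i-1}(x)$. Let $Y_i$ be the sorted label vector.
2. Draw $(v,\mu_i)\sim\nu(Y_i,\mu_{i-1})$.
3. Let $p_i$ equal $v_j$ on the $j$th gap of the pool.

We regard all pool points as breakpoints of $p_i$, even where its jump is zero.

**Lemma 5.1.** *There is a kernel $\nu$ with the following property. For every $\theta\in[1/3,2/3]$, there is a sequence of regular instances along which*
$$\mathbb E\,\mathcal E_{\mathcal D}(f_i)\longrightarrow\mathbb E\|p_i-h_\theta\|_1\qquad\text{for all }i\le I.$$

*Proof.* Absorb step 3 of Algorithm 1 and the random order of the pool into the learner.

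To each increasing $k$-tuple in a threshold sequence, with $k\ge N$, attach a finite table. For every choice of $N$ training points in the tuple, their labels, and the old memory state, the table gives the joint law of the new state and the predictions on the other $k-N$ points.

Color each tuple by its table rounded to multiples of $1/n$. Theorem 3.1 and the finite Ramsey theorem give a threshold sequence $\mathcal Z_n$ of length $n$ on which the color depends only on $k$, for $N\le k\le n$. Along a diagonal subsequence, the tables converge for every $k$, uniformly over tuples.

The limits are consistent under deletion of non-training points. For each input $(y,\mu)$, they therefore define a law for a new state $\mu'$ and a binary array $(\chi_{j,l})_{0\le j\le N,\ l\ge1}$. Here $\chi_{j,l}$ is the prediction at the $l$th test point in gap $j$. The law is unchanged when each row is replaced by a subsequence.

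In particular, $\mathbb E\chi_{j,l}\chi_{j,l'}$ is the same for all $l\ne l'$, so the averages of row $j$ converge in $L^2$ to some $v_j\in[0,1]$. Consider the moment
$$\mathbb E\Big[\mathbf 1[\mu'=a]\prod_j\prod_{l\le k_j}\chi_{j,l}\Big].$$
It is unchanged if each $\chi_{j,l}$ is replaced by the average of the $l$th block of length $t$ in its row. Letting $t\to\infty$ shows that it equals $\mathbb E[\mathbf 1[\mu'=a]\prod_jv_j^{k_j}]$. These moments determine the law. Thus the array can be generated by drawing $(v,\mu')$ and then independent Bernoulli$(v_j)$ entries. Let $\nu(y,\mu)$ be the law of $(v,\mu')$.

Take $\mathcal D$ uniform on $\mathcal Z_n$, with a target that is 0 on exactly its first $\lfloor\theta n\rfloor$ points. This instance is regular for large $n$. Couple $I+1$ pools to uniform pools by sending $u$ to point number $\lceil nu\rceil$. With probability tending to one, the points are distinct and their true labels agree with $h_\theta(u)$.

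Given the pools, $(Y_i,\mu_{i-1})$ is a finite Markov chain whose transitions are entries of the tables with $k=2N$. These converge to the transitions of the rank chain. In both processes, the expected error at iteration $i$ is the expected fraction of wrong entries in $Y_{i+1}$. ∎

### 5.2 Accurate students have small variation

Let $V(p)$ be the sum of the absolute jumps of $p$. A student might try to place many jumps cheaply by mislabeling only very short gaps. Its labels carry too little information to find them.

**Lemma 5.2.** *If $\mathbb E\|p_{i-1}-h_\theta\|_1$ and $\mathbb E\|p_i-h_\theta\|_1$ are at most $\epsilon$, then*
$$\mathbb EV(p_i)\le C(N\epsilon+1)\log N.$$

*Proof.* Let $f=\mathbf 1[p_i>u]$ for an independent uniform $u\in(0,1)$. Averaging over $u$ turns $V(f)$ into $V(p_i)$ and $\|f-h_\theta\|_1$ into $\|p_i-h_\theta\|_1$. Condition on $u$, on $\mu_{i-1}$, and on the seed used to sample from $\nu$. All three are independent of the current pool.

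Let $Z$ count the wrong labels in $Y_i$. Let $B$ index the gaps on which $f$ is wrong, excluding the gap containing $\theta$. Then $V(f)\le2|B|+1$. The set $B$ is determined by the number of pool points below $\theta$ and the positions of the wrong labels. There are thus at most $(N+1)^{z+1}$ candidates for $B$ with $Z=z$.

The total length of $b\le N$ fixed gaps has the law of the $b$th uniform order statistic. It is at most $b/(e^2N)$ with probability at most
$$\binom Nb\Big(\frac b{e^2N}\Big)^b\le e^{-b}.$$
Take a union bound over $0\le z\le N$ and over the candidates of size at least $(z+3)\log(N+1)$. Except with probability $1/(N+1)$,
$$|B|\le(Z+3)\log(N+1)+e^2N\|f-h_\theta\|_1.$$
Now take expectations, using $\mathbb EZ\le N\epsilon$ and the bound $V(f)\le N$ on the exceptional event. ∎

### 5.3 Two iterations hide a small deformation

Shifting a jump by $\delta$ can change the next labeled pool with probability about $N\delta$. After a second iteration, the squared Hellinger distance is quadratic in $N\delta$.

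Put $\lambda=10\log N/N$. Call a step function *spread* if each interval of length $\lambda$ contains at most $40\log N$ of its breakpoints. By Chernoff's bound, each $p_i$ is spread with probability at least $1-N^{-5}$. Let $\Pi(p,\mu)$ be the law of the rank chain's state two iterations after $(p,\mu)$.

**Lemma 5.3.** *Let $p$ be spread. Let $\psi$ be an increasing $C^1$ bijection of $[0,1]$ with $|\psi'-1|\le\delta$, where $N^{-2}\le\delta\le N^{-1}$. Then*
$$\operatorname{Hel}^2\big(\Pi(p,\mu),\Pi(p\circ\psi^{-1},\mu)\big)\le C(V(p)+1)N^2\delta^2\log^3N.$$

*Proof.* Note that $|\psi(x)-x|\le\delta$. Let $A_j$ be the cells between the breakpoints of $p$. The function $p\circ\psi^{-1}$ takes the same values on the cells $\psi(A_j)$.

Condition on the second pool $U$. For each gap $G$ of $U$, record the ordered word of labels of the first pool's points in $G$. These words determine the first label vector and the interleaving of the two pools. The final state is therefore obtained from $U$ and the words by the same kernel in both experiments. It suffices to compare the laws of the words.

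*Comparing the words.* Let $o_G$ be the largest minus the smallest value taken on $G$ by either function. Define
$$s_G=\sum_j\Big(\sqrt{|G\cap A_j|}-\sqrt{|G\cap\psi(A_j)|}\Big)^2.$$
Generate each label by comparing the function value with an independent uniform variable. Condition on the number $n_G$ of first-pool points in each gap, and on their uniform variables listed in spatial order. This information has the same law in both experiments, and the gaps are conditionally independent.

If none of the variables in $G$ lies between the two extreme values, the word is the same in both experiments. Given $n_G$, the opposite event has probability at most $n_Go_G$. In that case the word is a common function of the cell indices of $n_G$ independent uniform points of $G$. Its squared Hellinger distance is at most $n_Gs_G/(2|G|)$.

Since $\mathbb En_G^2\le N|G|(1+N|G|)$, the squared distance given $U$ is at most
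$$\frac N2\sum_G(1+N|G|)\,o_Gs_G.\tag{2}$$

*Bounding $s_G$.* For $0<a<1$, let $\Delta(a)$ be the distance to the nearest breakpoint of $p$, and put
$$k(a)=\frac{3\delta^2}{\max\{\Delta(a),\delta\}},\qquad k(0)=k(1)=0.$$
We claim that, for $G=(a,a')$,
$$s_G\le\delta^2|G|+k(a)+k(a').\tag{3}$$

Suppose first that an endpoint of $G$ in $(0,1)$ is within $\delta$ of a breakpoint. Using $(\sqrt x-\sqrt y)^2\le|x-y|$ and changing variables gives
$$s_G\le|G\,\triangle\,\psi^{-1}G|+\delta\le3\delta,$$
which is the value of $k$ at that endpoint.

Otherwise no breakpoint crosses an endpoint under $\psi$, and we use $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$. Cells inside $G$ contribute at most $\delta^2|G|$ in total. A cell straddling only $a$ contributes at most $\delta^2/\Delta(a)$, and likewise for $a'$. All other cells contribute zero. This proves (3).

*Averaging over $U$.* Except with probability $2N^{-9}$, all gaps of $U$ have length at most $\lambda$. Let $\omega(a)$ be the total size of the jumps of $p$ within $2\lambda$ of $a$. On this event, $o_G\le\omega(a)$ at both endpoints of $G$. By (3), expression (2) is at most
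$$CN\log N\Big(\delta^2+\sum_{a\in U}k(a)\omega(a)\Big).\tag{4}$$

If $a$ is within $2\lambda$ of a breakpoint $b$, then the breakpoint nearest to $a$ is within $4\lambda$ of $b$. Since $p$ is spread, there are $O(\log N)$ such breakpoints. Hence
$$\int_{|a-b|\le2\lambda}k(a)\,da\le C\delta^2\log N\,\big(1+\log(1/\delta)\big)\le C\delta^2\log^2N.$$
The sum in (4) therefore has expectation at most $CNV(p)\delta^2\log^2N$. The exceptional probability is absorbed because $N^2\delta^2\ge N^{-2}$. ∎

### 5.4 The lower bound

For a small absolute constant $c_0\in(0,1)$, put
$$J=\min\{\lfloor I/2\rfloor,\lfloor N^{3/5}\rfloor\},\qquad \epsilon=\frac{c_0J^{1/3}}{N\log^2N}.$$
Suppose that the learner has expected error at most $\epsilon$ at each iteration $i\le2J$ on every regular instance. By Lemma 5.1, so does its rank chain for every $\theta\in[1/3,2/3]$.

Consider the maps
$$\phi_t(x)=\frac{xe^t}{1-x+xe^t}.$$
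They satisfy $\phi_t\circ\phi_{t'}=\phi_{t+t'}$ and $e^{-|t|}\le\phi_t'\le e^{|t|}$. Set $s=40\epsilon$, $\theta=1/2$ and $\theta'=\phi_s(1/2)$, so that $\theta'-\theta\ge8\epsilon$.

Let $(p_i,\mu_i)$ and $(p_i',\mu_i')$ be the rank chains started from $\theta$ and $\theta'$. With $t_j=s(1-j/J)$, we compare
$$(p_{2j},\mu_{2j})\qquad\text{and}\qquad(p'_{2j}\circ\phi_{t_j},\mu'_{2j}),\qquad0\le j\le J.$$
These chains have the same initial state. Since $t_J=0$, their final functions are $p_{2J}$ and $p'_{2J}$.

From $(p,\mu)$, the first chain has kernel $\Pi(p,\mu)$. Increasing maps preserve ranks, so step $j$ of the second chain has the following description. Replace $p$ by $p\circ\phi_{s/J}^{-1}$, then run two iterations with pools drawn from the density $\phi'_{t_j}$.

Changing this density to the uniform one costs at most $CNs^2$ in squared Hellinger distance. Lemma 5.3 controls the deformation, with $\psi=\phi_{s/J}$ and $\delta=2s/J\in[N^{-2},N^{-1}]$. By the triangle inequality and Lemmas 3.2 and 5.2, the squared distance between the path laws is at most
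$$C\left[\frac{(N\epsilon+1)N^2\epsilon^2\log^4N}{J}+JN\epsilon^2+JN^{-5}\right]\le Cc_0^2+CN^{-4}.$$
Choose $c_0$ so that this is less than $1/8$. The laws of $p_{2J}$ and $p'_{2J}$ are then at total variation distance less than $1/2$.

By Markov's inequality, each law gives probability at least $3/4$ to the open $L^1$ ball of radius $4\epsilon$ around its own target. These balls are disjoint, so the total variation distance is at least $1/2$. This contradiction proves the following.

**Theorem 5.4 (Lower bound).** *Let $\mathcal H$ have infinite Littlestone dimension, and let $N\ge N_0$, $I\ge2$ and $0\le m\le N/2$. For every learner, even one with memory, there are a regular instance and an iteration $i\le\min\{I,2N^{3/5}\}$ such that Algorithm 1 with $f_0=h$ satisfies*
$$\mathbb E\,\mathcal E_{\mathcal D}(f_i)\ge\frac c{\log^2N}\min\Big\{\frac{I^{1/3}}N,\ N^{-4/5}\Big\}.$$

## 6 Optimal rate and sample complexity

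We now construct a learner without memory that attains this rate for thresholds. We use the conventions of Section 4 and set
$$K=\lceil\min\{I^{1/3},N^{1/5}\}\rceil,\quad J=K^3,\quad M=KL^2,\quad S=10^5ML,\quad\eta=\frac{2L}{N+1}.$$
The condition $\log I\le N^{1/10}$ gives $S=O(N^{1/2})$ and $MS=O(N^{9/10})$.

### 6.1 A learner with markers

Each model has markers $b_1<\dots<b_M$ and carries a *record* $(i,g,q,\sigma)$. Here $i$ is the iteration number, $g$ is an offset, $q$ is a reference position, and $\sigma\in\{\pm1\}^M$ tells the next student how to move the markers.

The numbers $g,q\in[-2,2]$ are rounded to multiples of $(NI)^{-3}$. The record then has $M+O(L)$ bits, and we pad it to $2M$ bits. The model represents the boundary by
$$z=\frac1M\sum_jb_j-g.$$
The learner cannot compute $z$, since it sees only ranks.

Given a rank $a$, markers at pool points, and a record, the output classifier is defined as follows:

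- It is 0 up to rank $a$.
- It then has $2M$ runs with labels $1,0,\dots,1,0$. Each spans $20L$ or $40L$ gaps, according to one bit of the record.
- After these runs it is 1, except for a 0-run of $20L$ gaps starting at each marker.

This classifier has $4M+1$ changes. Let $r(x)$ count the points of the current pool that are at most $x$.

> **Algorithm 2 (the learner).** Apply the decoder of Lemma 4.1.
>
> *If it finds one change*, let $a$ be its position. Put marker $j$ at rank $a+jS$. Set $i=1$, $g=(M+1)S/(2N)$, $q=0$ and all $\sigma_j=1$.
>
> *If it finds $4M+1$ changes*, read the record by comparing run lengths with $30L$, and read the marker positions $\hat r_j$. Increase $i$ by one, and then:
>
> 1. Set $\hat z=\frac1{MN}\sum_j\hat r_j-g$ and $a=\lfloor N\hat z\rfloor$.
> 2. Put the new marker $b_j'$ at rank $\hat r_j+2L$ if $\sigma_j=1$, and at rank $\hat r_j+1-2L$ otherwise.
> 3. If $i\le J+1$, add $\hat z/J$ to $q$ and set $u=0$. Otherwise set $u=(\hat z-q)/J$.
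> 4. Add $u+\frac\eta M\sum_j\sigma_j$ to $g$.
> 5. Set $\sigma_j=-1$ if $r(b_j')>a+jS$, and $\sigma_j=1$ otherwise.
>
> Output the classifier described above. In any other case, or if a step is undefined, output 0.

When decoding succeeds, $\hat r_j=r(b_j)+e_j$. The new marker $b_j'$ is then the $(2L+\sigma_je_j)$th pool point from $b_j$ in direction $\sigma_j$.

### 6.2 One iteration

For the next lemma only, count points and measure signed displacements around the circle $[0,1)$, so that they are always defined. On the event (1), no move wraps around.

**Lemma 6.1.** *Fix signs $\sigma_j$ and markers in $[1/5,4/5]$ that are at least $10L/N$ apart. Let $(e_j)$ be independent of the pool, bounded by $L$, and invariant in law under sign changes. Define*
$$\xi=\frac1M\sum_j(b_j'-b_j-\eta\sigma_j),\qquad\zeta=\frac1M\sum_j\Big(\frac{r(b_j)+e_j}N-b_j\Big).$$
*Both variables have mean zero and absolute value at most 2. It is likely that*
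$$|\xi|\le\frac3N\sqrt{L/K},\qquad|\zeta|\le\sqrt{L/N},\qquad\frac L2\le N\sigma_j(b_j'-b_j)\le4L\ \text{ for all }j.\tag{5}$$

*Proof.* On the circle, the expected distance from a fixed point to the $k$th pool point is $k/(N+1)$. Also $\mathbb Er(b_j)=Nb_j$ and $\mathbb Ee_j=0$. This gives both means. The bound by 2 is immediate, and the last two bounds in (5) follow from (1).

For the first bound in (5), replace the pool by a Poisson process of rate $N$. Conditioning on exactly $N$ points increases failure probabilities by a factor at most $3\sqrt N$.

The windows of length $4L/N$ in the directions of motion are disjoint. Given $(e_j)$, the scaled distances therefore agree, on a likely event, with independent Gamma variables of shapes $2L+\sigma_je_j$. On this event,
$$N\sum_j(b_j'-b_j)-2L\sum_j\sigma_j$$
equals $\sum_je_j$ plus a signed sum of at most $3LM$ independent centered unit exponentials.

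Each of these two sums is likely to have absolute value at most $L\sqrt{LM}$. For the first, condition on the $|e_j|$ and use Hoeffding's inequality. For the second, use Bernstein's inequality. Dividing by $MN$ and using $|\eta-2L/N|\le2L/N^2$ finishes the proof. ∎

Lemma 4.1 supplies the required independence. The law of $(e_j)$ is the same for every pool on which all runs have length at least $10L$. On the remaining pools, define $(e_j)$ by an independent draw from that law.

### 6.3 All iterations

Let $z_i$ be the value of $z$ after iteration $i$, and put $z_0=\theta$. Call iteration $i$ *good* if all of the following hold:

- The event (1) holds, decoding succeeds, and (5) holds if $i\ge2$.
- We have $|z_i-\theta|\le S/N$.
- If $i\ge J+1$, then $|q-\theta|\le S/N$.

**The markers stay readable.** Put $\kappa=S/1000$ and $d_j=N(b_j-z)-jS$. Suppose all earlier iterations are good and the current one satisfies the first condition. We prove by induction that its output is well defined, that all its runs span at least $20L$ gaps, and that
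$$|d_j|\le3\kappa,\qquad\sigma_jd_j<0\ \text{ whenever }|d_j|>2\kappa.\tag{6}$$

By (1), the count in an interval of length at most $2MS/N$ differs from its mean by at most $\kappa/4$. Also $L\le\kappa/100$. In the first iteration this gives $N(b_j-\theta)=jS\pm\kappa/2$. Hence $|z_1-\theta|\le\kappa/N$ and $|d_j|\le2\kappa$, which proves (6).

Now let $i\ge2$. Apply (1) to the previous and current pools. Every run of the teacher contains at least $10L$ current points, and every run in the record is decoded to within $3L$ of its intended length. So the record is read correctly. Up to rounding,
$$\hat z_i=z_{i-1}+\zeta_i,\qquad z_i=z_{i-1}+\xi_i-u_i.\tag{7}$$

If $u_i\ne0$, then $I>J$, which forces $K=\lceil N^{1/5}\rceil$ and $J\ge N^{3/5}$. In that case
$$N|u_i|\le\frac{2S+\sqrt{LN}}J\le\frac L4.$$
Together with (5), this shows $N|z_i-z_{i-1}|\le L/2$ in either case. Thus the new value $d_j'$ satisfies $\sigma_j(d_j'-d_j)\in[0,5L]$, where $\sigma_j$ is the old sign. By (6), $|d_j'|\le3\kappa$.

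For every old or new marker $b$, we have
$$r(b)-r(z_{i-1})=N(b-z_{i-1})\pm\kappa/4.$$
Averaging over the old markers gives $a=r(z_{i-1})\pm\kappa/2$. Consequently
$$r(b_j')-a-jS=d_j'\pm\kappa.$$
Step 5 therefore restores the sign condition in (6).

In every iteration, marker $j$ now has rank $a+jS\pm4\kappa$, while the record occupies at most $80LM<S/2$ gaps. Since $MS=o(N)$, the markers lie in $[1/5,4/5]$ and the layout fits. This completes the induction.

By (1), the point of rank $a$ is within $\kappa/N$ of $z_{i-1}$. The record and the marker runs have total length at most $S/N$. Hence
$$\mathcal E_{\mathcal D}(f_i)\le|z_{i-1}-\theta|+2S/N.\tag{8}$$

**The boundary stays accurate.** Set $\xi_i=\zeta_i=0$ after the first iteration that is not good. By Lemma 6.1, both sequences are martingale differences.

Truncate them at the bounds in (5). This changes their conditional means by at most $2(NI)^Ce^{-cL}$, which is negligible even when summed over all iterations. By Azuma's inequality, for fixed weights with $|w_i|\le1$ and $\sum_iw_i^2\le J$, it is likely that
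$$\Big|\sum_iw_i\xi_i\Big|\le\frac{4KL}N,\qquad\frac1J\Big|\sum_iw_i\zeta_i\Big|\le\frac{2L}{\sqrt{NJ}}.\tag{9}$$
When $I>J$, the second bound is at most $2KL/N$.

We use only $O(I)$ weight sequences below, so it is likely that (9) holds for all of them. It is also likely that the first condition of goodness holds in every iteration whose predecessors are good. Work on these events. The total rounding error is less than $1/N$.

For $i\le J+1$ there is no feedback, so (7) and (9) give $|z_i-z_1|\le5KL/N$. If iteration $J+1$ is reached, then up to rounding
$$q=\frac1J\sum_{i=2}^{J+1}(z_{i-1}+\zeta_i),$$
and hence $|q-z_1|\le8KL/N$.

After that iteration $q$ is fixed, and (7) becomes
$$z_i-q=(1-1/J)(z_{i-1}-q)+\xi_i-\zeta_i/J.$$
Unrolling this recursion gives weights $(1-1/J)^{i-t}$, whose squares sum to at most $J$. By (9), $|z_i-q|\le20KL/N$.

Thus $z_i$, and $q$ once it is fixed, are within $(\kappa+28KL)/N<S/N$ of $\theta$. There is no first iteration that fails to be good. By (8), every model has error at most $3S/N$. Choosing $C_0$ large and undoing the reduction of Section 4, we obtain the matching bound.

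**Theorem 6.2 (Upper bound).** *Consider thresholds under Assumption 3.3, with $N\ge N_0$, $2\le I\le\exp(N^{1/10})$ and $0\le m\le N/2$. Algorithm 2 has no memory and runs in polynomial time. When it is used in Algorithm 1, with probability at least $1-1/N$,*
$$\max_{i\le I}\mathcal E_{\mathcal D}(f_i)\le C\log^3(NI)\,\min\Big\{\frac{I^{1/3}}N,\ N^{-4/5}\Big\}.$$

Solving Theorems 5.4 and 6.2 for $N$ gives the sample complexity.

**Corollary 6.3 (Sample complexity).** *Let $\epsilon\to0$, with $I\ge2$ at most polynomial in $1/\epsilon$. Consider the least $N\ge N_0$ for which some learner has expected error at most $\epsilon$ at every iteration, on every threshold instance satisfying Assumption 3.3. With or without memory, it is*
$$\tilde\Theta\Big(\min\big\{I^{1/3}/\epsilon,\ \epsilon^{-5/4}\big\}\Big).$$

## 7 Conclusion and future work

For thresholds and a perfect initial model, the $N^{-1/2}$ term in the analysis of Min, Ge and Tai can be improved to $\tilde O(1/N)$ when the pool is reused. With fresh pools and a long run, it can be improved to $\tilde\Theta(N^{-4/5})$ and no further. The same barrier holds for every class of infinite Littlestone dimension, even when no labels are randomized.

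The hard distributions depend on the learner and have very large finite supports, because they come from Ramsey's theorem. The lower bound does not apply to a known distribution, or to a student that copies its teacher's parameters with unlimited precision. We have not determined the logarithmic factors, whether regularity can be dropped from Theorem 6.2, or whether $4/5$ is attainable for halfspaces in higher dimension.
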